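# Reconstructing a Sequential Dataset from Its Sampled Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential pattern sampling replaces a dataset with a few subsequences drawn according to frequency times a utility. We ask how much of the dataset these patterns retain. We consider sequences of items and the utility $\alpha^{|y|}$ for a fixed rational $\alpha>0$. Suppose that the sequences have length at most $n$ over $\sigma$ items, and that the sampler selects each of them with probability at least $\eta$. For $\alpha>1$, we recover every sequence exactly, in time polynomial in $n$, $\sigma$ and $1/\eta$, from $(2/\eta)^{O(1)}\log(2n\sigma)$ patterns. More generally, if equal items are at least $d$ positions apart, the same holds whenever $\alpha d>1$. This threshold is sharp: the worst case needs superpolynomially many patterns when $\alpha d=1$, and exponentially many when $\alpha d<1$. Thus population recovery from random subsequences, which is exponentially hard for the usual deletion channel, is polynomial above the threshold when each distinct subsequence is counted once.

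**Keywords:** Pattern Sampling, Sequential Data, Population Recovery, Trace Reconstruction

## 1. Introduction

Pattern sampling [1, 2] rests on the expectation that a small random set of patterns can stand in for the whole pattern space. Diop, Diop, Giacometti, Li and Soulet [3] brought this idea to sequences. Their procedure NUSSampling selects a sequence and then draws one of its *distinct* subsequences, with a weight that depends on the norm. They observe that classifiers built on about a thousand sampled patterns compete with exhaustive methods. They also regard the long, rare patterns of the tail as close to noise.

These observations raise a basic question: what does a sample of patterns retain about the data? The strongest possible answer is that it determines the dataset, and hence everything that can be mined from it.

There is good reason to doubt this answer. If one draws a random *occurrence* instead of a random distinct subsequence, one obtains the deletion channel. Recovering $N$ sequences of length $n$ then takes $n^{\Omega(N)}$ samples for $N\le n^{0.499}$ [4], and even one sequence takes superpolynomially many [5]. We show that discarding repeated occurrences, as [3] does, changes this picture.

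Our contributions concern sequences of items and the utility $\alpha^{|y|}$, with $\alpha$ fixed and rational:

- We recover every dataset of *expanding* sequences in polynomial time, given a lower bound $\eta$ on the probability of selecting each sequence. The number of patterns is polynomial in $1/\eta$ and logarithmic in the length and the alphabet size (Theorem 3). For $\alpha>1$ all sequences are expanding. For smaller $\alpha$, so are those whose equal items lie more than $1/\alpha$ apart.
- We prove that the pattern distributions of any $N$ distinct expanding sequences are linearly independent, with a margin that is inverse polynomial in $N$ and independent of lengths and alphabet (Theorem 4). This gives polynomial sample complexity for estimating the selection probabilities, with no lower bound on them.
- We locate the threshold exactly. For sequences whose equal items are at least $d$ apart, polynomial reconstruction is possible if and only if $\alpha d>1$ (Theorem 5). For one sequence, its expansion determines the required number of patterns up to a polynomial (Theorem 6).

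Section 2 reviews related work and Section 3 states the problem. Section 4 presents and analyzes the algorithm. Section 5 proves the lower bounds, Section 6 discusses classification and the limits of the results, and Section 7 concludes.

## 2. Related Work

### 2.1. Output space pattern sampling

Output space sampling is due to Al Hasan and Zaki [1], and the two-step procedure to Boley et al. [2]. The sequential version [3] builds on the subsequence counting of Egho et al. [6]. These works show how to produce a prescribed distribution. Sampling has also been proposed for mining data that must remain hidden [7]. We know of no earlier result on inverting a sequential pattern sampler.

### 2.2. Reconstruction from corrupted copies

Population recovery [8] asks for a distribution on $N$ strings, given independently corrupted draws from it. Table 1 summarizes the closest results for fixed noise parameters.

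**Table 1.** Worst-case population recovery

| Corruption | Result | Reference |
|---|---|---|
| Erasures | polynomial time | [9] |
| Bit flips | polynomial time | [10], improving [11] |
| Independent deletions, $N=1$ | quasipolynomially many samples suffice; $n^{\Omega(\log\log n)}$ are needed | [12], [5] |
| Independent deletions | $\exp(\tilde O(n^{1/3})N^2)$ samples suffice; $n^{\Omega(N)}$ are needed for $N\le n^{0.499}$ | [13], [4] |
| Distinct subsequences, $\alpha>1$, weights at least $\eta$ | time polynomial in $n,\sigma,1/\eta$ | this paper |

The first two models keep positions aligned, while the others do not. On general sequences our model differs from the deletion channel, so we do not improve its bounds. Levenshtein's reconstruction problem [14] also uses distinct subsequences, but they are chosen adversarially from a single source.

Several ingredients of our proof have precedents. Filtering out samples that distant strings explain better, and then inverting locally, is the strategy of [11, 10] for bit flips. Our extrapolation is Barvinok's interpolation method [15], and it plays the role of the robust local inverse of [9]. At $t=1$, the signed sum in Section 4.5 is a form of Möbius inversion in subword order [16]. The levelwise search is that of Apriori [17]. The new work lies in finding a substitute for aligned coordinates, proving that it has exponential tails, and measuring it without knowing the source sequence.

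## 3. Problem Statement

### 3.1. Basic definitions

Let $\mathcal I$ be a set of $\sigma$ items. A *sequence* is a word over $\mathcal I$, so its norm is its length. We write $s[i]$ for the $i$-th item, $s^i$ for the prefix of length $i$, and $s(i,j]$ for the factor $s[i+1]\cdots s[j]$. We write $y\sqsubseteq s$ if $y$ is a subsequence of $s$. The set of distinct subsequences, including the empty one, is $\phi(s)$.

Fix a rational $\alpha>0$. The *weight* of a set $Y$ of words is $\sum_{y\in Y}\alpha^{|y|}$, and $w(s)$ is the weight of $\phi(s)$. The function $w$ is invariant under reversal. Counting the subsequences that end with $a$ gives

$$w(va)=w(v)+\alpha\big(w(v)-w(v^{j-1})\big),\tag{1}$$

where $j$ is the last position of $a$ in $v$. The term $w(v^{j-1})$ is omitted if $a$ does not occur in $v$. In particular $w(v)<w(va)\le(1+\alpha)w(v)$.

**Definition 1 (Sampled pattern).** Let $P_s(y)=\alpha^{|y|}/w(s)$ for $y\sqsubseteq s$, and $P_s(y)=0$ otherwise. A *dataset* is a set $\mathcal S$ of $N$ distinct sequences with positive *shares* $p_s$ summing to 1. A *sampled pattern* is a draw from $\pi=\sum_s p_sP_s$.

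NUSSampling with utility $\alpha^{|y|}$ is the case where $p_s$ is proportional to $w(s)$ times the multiplicity of $s$. Then $\pi(y)$ is proportional to $\mathit{freq}(y)\,\alpha^{|y|}$.

**Example 1.** For $\alpha=2$ and $s=aba$, we have $w(s)=25$. The patterns $a$ and $b$ both have probability $2/25$, although $a$ occurs twice. If a sequence $s$ has no repeated item, $P_s$ is the deletion channel that keeps each item with probability $\alpha/(1+\alpha)$.

### 3.2. Expanding sequences

**Definition 2 (Expansion and spacing).** Let $1<\rho\le1+\alpha$. A sequence is *$\rho$-expanding* if $w(x)\ge\rho\,w(x')$ whenever $x$ is a non-empty factor of it and $x'$ is $x$ without its first or its last item. It is *$d$-spaced* if the positions of any two equal items differ by at least $d$.

Every sequence is 1-spaced, so the next property covers all sequences when $\alpha>1$. It also covers repetition-free sequences for every $\alpha>0$.

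**Property 1.** If $\alpha d>1$, there is a rational $\rho>1$ such that all $d$-spaced sequences are $\rho$-expanding.

*Proof.* The function $1+\alpha(1-\rho^{-d})$ has value 1 and derivative $\alpha d>1$ at $\rho=1$. So it is at least $\rho$ for some rational $\rho>1$. We show by induction on the length that $w(va)\ge\rho\,w(v)$ for every $d$-spaced $va$. In (1), the word $v^{j-1}$ is shorter than $v$ by at least $d$, so $w(v^{j-1})\le\rho^{-d}w(v)$ and the claim follows. Reversal handles the first item. □

### 3.3. Problem of dataset reconstruction

*We are given independent sampled patterns from an unknown dataset whose sequences have length at most $n$, together with a number $\eta$ such that $0<\eta\le\min_s p_s$. The goal is to return $\mathcal S$ exactly, and every share within $\eta$.*

Note that $N\le1/\eta$. In general $\Omega(1/\eta)$ patterns are necessary, since a sequence of share $\eta$ must be selected at least once.

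## 4. Inverting the Two-Step Random Procedure

In this section $\alpha$ and $\rho$ are fixed rationals, and all data sequences are $\rho$-expanding, or *expanding* for short. We put $\beta=\rho/(\rho-1)$. Implicit constants depend only on $\alpha$ and $\rho$.

We append a new item $\#$ to every data sequence and every sampled pattern, and call the resulting words *terminated*. This preserves expansion, because $w(x\#)=(1+\alpha)w(x)$. For a terminated $s$, the distribution $P_s$ is over its terminated subsequences.

### 4.1. Overview of the algorithm

The algorithm grows the set of prefixes of the data sequences. For a candidate prefix $v$, it estimates a score $\Theta$. This score is zero if no data sequence starts with $v$, and at least $\eta/(2\beta)$ otherwise.

**Algorithm 1** NUSInversion

**Input:** A sample of patterns and the bound $\eta$

**Output:** The sequences of $\mathcal S$ and estimates of their shares

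1. Accept the empty word. Put all words of length 1 over $\mathcal I\cup\{\#\}$ in a queue.
2. While the queue is not empty, remove a word $v$ of minimum $w(v)$ and proceed as follows.
   - Discard $v$ if it is not expanding.
   - Otherwise compute the estimate $\hat\Theta$ of Section 4.6. Discard $v$ if $\hat\Theta<\eta/(4\beta)$.
   - Otherwise accept $v$. If $v$ is terminated, output $(v,\hat\Theta)$. If not, enqueue $va$ for all $a\in\mathcal I\cup\{\#\}$.

The score compares the first occurrence of a pattern in $v$ with its first occurrence in the hidden source sequence. We call their disagreements *conflicts*. The computation has three steps:

1. A filter ensures that conflicts are few.
2. A signed statistic measures how often a given set of conflicts occurs.
3. The frequent sets of conflicts are mined, and extrapolation gives the probability that there is no conflict.

### 4.2. First occurrences of a sampled pattern

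For $y\sqsubseteq s$, let $e_s(y)$ be the least $i$ such that $y\sqsubseteq s^i$. Let $T(v)=\{y\sqsubseteq v:e_v(y)=|v|\}$, and let $F(v)$ be its weight. The set $T(v)$ is prefix-free. For non-empty $v$ we have $F(v)=w(v)-w(v^{|v|-1})$. Hence $F(v)\ge w(v)/\beta$ for every expanding $v$.

Let $s$ be terminated and expanding, of length $L$. Put $Z_i=\alpha\,w(s(i,L-1])$ for $i<L$, and $Z_L=1$. Then

$$\rho Z_{i+1}\le Z_i\le(1+\alpha)Z_{i+1}\qquad(i+1<L).\tag{2}$$

Write $P_s[y]$ for the probability that the pattern *starts with* $y$. For $y\sqsubseteq s$ and $i=e_s(y)$,

$$P_s[y]=\alpha^{|y|}Z_i/Z_0.\tag{3}$$

Given this start, and if $i<L$, the rest of the pattern has distribution $P_{s(i,L]}$.

A pattern *visits* position $i$ if it has a prefix in $T(s^i)$. Let $V(i,a)$ be the probability that it has such a prefix and that the next item is $a$.

**Property 2.**

(a) If $e_s(y)=i$, then $\alpha^{|y|}/w(s^i)\le P_s[y]\le\beta\alpha^{|y|}/w(s^i)$. Every position is visited with probability at least $1/\beta$.

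(b) Any $k$ given consecutive positions of $s$ are all unvisited with probability at most $\beta\rho^{-k}$.

(c) Put $\gamma=\alpha/((1+\alpha)\beta^2)$. If $a=s[i+1]\ne\#$, then $V(i,a)\ge\gamma$, and $V(i,a)-V(i,b)\ge\gamma$ for all $b\notin\{a,\#\}$.

*Proof.* (a) Splitting an occurrence at position $i$ gives $Z_0\le w(s^i)Z_i$. The probability of visiting $i$ is $F(s^i)Z_i/Z_0\le1$. Therefore

$$w(s^i)Z_i/\beta\le Z_0\le w(s^i)Z_i,$$

and both claims follow from (3).

(b) Let the positions be $i+1,\dots,i+k$. Position $L$ is always visited, so assume $i+k<L$. A pattern that avoids these positions is a subsequence of $s^i$ followed by a terminated subsequence of $s(i+k,L]$. Such patterns weigh at most $w(s^i)Z_{i+k}\le\rho^{-k}w(s^i)Z_i\le\beta\rho^{-k}Z_0$.

(c) By (a) and (2), $V(i,a)\ge\alpha/((1+\alpha)\beta)$. The next occurrence of $b$, if any, lies between positions $i+2$ and $L-1$. So $V(i,b)\le V(i,a)/\rho$, and $1-1/\rho=1/\beta$. □

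### 4.3. Conflicts between two sequences

**Definition 3 (Block and conflict).** For $y\sqsubseteq s$, the $j$-th *block* of $y$ in $s$ is the factor $s(e_s(y^{j-1}),e_s(y^j)]$. A common subsequence $y$ of $s$ and $s'$ has a *conflict* at $j$ if its $j$-th blocks in $s$ and $s'$ are different words.

The $j$-th block ends with $y[j]$ and contains no other copy of that item.

**Example 2.** Let $s=abcb\#$ and $s'=acb\#$. The pattern $acb\#$ has blocks $a\,|\,bc\,|\,b\,|\,\#$ and $a\,|\,c\,|\,b\,|\,\#$, hence one conflict. The pattern $ab\#$ has blocks $a\,|\,b\,|\,cb\#$ and $a\,|\,cb\,|\,\#$, hence two.

Let $s$ and $s'$ be terminated. Suppose we have read a common subsequence that is empty or whose last item is a conflict. Let $\tilde s$ and $\tilde s'$ be the remaining suffixes. If they are equal, there is no further conflict.

Otherwise let $x$ be their longest common prefix. It does not contain $\#$, and it is followed by different items $a$ in $\tilde s$ and $a'$ in $\tilde s'$. Writing $z^-$ for $z$ without its last item, put

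$$\mathcal C=\{z: z^-\sqsubseteq x,\ z\not\sqsubseteq x\}.$$

Every terminated word has exactly one prefix in $\mathcal C$. Suppose the common subsequence continues with $z\in\mathcal C$. The blocks of $z^-$ agree, and the last blocks of $z$ differ because they contain $a$ and $a'$ at the same offset. So the next conflict is at the last item of $z$. We attach to it three positive integers:

$$k_0=|x|-e_x(z^-)+1,\qquad k_1=e_{\tilde s}(z)-|x|,\qquad k_2=e_{\tilde s'}(z)-|x|.$$

The *cost* $c(y)$ is the sum of $k_0+k_1+k_2$ over all conflicts of $y$. Given $s$ and $s'$, the list of triples determines the positions of all conflicting blocks, by induction. Their total length in $s'$ is at most $c(y)$.

**Theorem 1 (Decay of conflicts).** There are rational constants $\lambda\in(1,2]$ and $\kappa\in(0,1)$ with the following property. For all terminated expanding $s,s'$ and every prefix-free set $Y$ of common subsequences,

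$$\sum_{y\in Y}\sqrt{P_s[y]P_{s'}[y]}\;\lambda^{2c(y)}\le\frac1{1-\kappa}.$$

*Proof.* We first treat one conflict, in the notation above. The functions $\mu(z)=P_{\tilde s}[z]$ and $\mu'(z)=P_{\tilde s'}[z]$ are probability distributions on $\mathcal C$. Let $E_b$ be the event that $z^-\in T(x)$ and $z$ ends with $b$.

If neither $a$ nor $a'$ is $\#$, Property 2(c) gives

$$\mu(E_a)-\mu(E_{a'})\ge\gamma,\qquad\mu'(E_a)-\mu'(E_{a'})\le-\gamma.$$

If $a'=\#$, then $\mu(E_a)\ge\gamma$ and $\mu'(E_a)=0$. The case $a=\#$ is symmetric. So the total variation distance of $\mu$ and $\mu'$ is at least $\gamma$. By the Cauchy–Schwarz inequality, $\sum_z\sqrt{\mu(z)\mu'(z)}\le\sqrt{1-\gamma^2}$.

Summing over the common subsequences in $\mathcal C$, define

$$\Lambda(\theta)=\sum_z\sqrt{\mu(z)\mu'(z)}\,e^{\theta(k_0+k_1+k_2)}.$$

Each of the events $k_0>j$ and $k_1>j$ forces $j$ given consecutive positions of $\tilde s$ to be unvisited. The event $k_2>j$ does the same in $\tilde s'$. By Property 2(b), each has probability at most $\beta\rho^{-j}$ under $\mu$ or $\mu'$ respectively.

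Choose $\theta_0$ with $e^{4\theta_0}=\sqrt\rho$. The three corresponding expectations of $e^{4\theta_0k_i}$ are bounded by a constant $B$. Two applications of Cauchy–Schwarz give $\Lambda(\theta_0)\le B$. By Hölder's inequality, for $0<h<1$,

$$\Lambda(h\theta_0)\le(1-\gamma^2)^{(1-h)/2}B^h.$$

Fix $h$ so small that the right side is below some rational $\kappa<1$. Then fix a rational $\lambda\in(1,2]$ with $\lambda^2\le e^{h\theta_0}$.

Let $Y_l$ be the set of common subsequences whose $l$-th conflict is their last item, with $Y_0$ containing only the empty word. By the Markov property stated after (3), and by induction, the sum in the theorem taken over $Y_l$ is at most $\kappa^l$.

A word $y\in Y$ with exactly $l$ conflicts extends a unique $y_0\in Y_l$, and $c(y)=c(y_0)$. Since $Y$ is prefix-free, Cauchy–Schwarz bounds the sum of $\sqrt{P_s[y]P_{s'}[y]}$ over these extensions by $\sqrt{P_s[y_0]P_{s'}[y_0]}$. Summing over $l$ finishes the proof. □

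### 4.4. Step 1: Filtering the patterns

Fix a non-empty expanding candidate $v$, in which $\#$ can occur only last. Let $\bar v=v$ if $v$ is terminated, and $\bar v=v\#$ otherwise.

Theorem 1 controls a geometric mean of two probabilities, and we need to control $P_s$ alone. To this end, put $A=2\beta/\eta^2$. Call a prefix $x$ of a data sequence *light* if $w(x)\le w(v)/A$, and let

$$H=\{y\in T(v): y\not\sqsubseteq x\text{ for every light prefix }x\}.$$

Algorithm 1 takes the light prefixes from the words it has already accepted. We show in Theorem 3 that it misses none.

Draw a pattern from $P_s$ for some $s\in\mathcal S$. Let $E$ be the event that it has a prefix $y\in H$, which is then unique. On $E$, let $c$ be the cost of $y$ for the pair $(s,\bar v)$. Let $D$ be the set of intervals of positions that the conflicting blocks occupy in $v$.

For a set $S$ of disjoint non-empty intervals of positions of $v$, let $\|S\|$ be their total length. Define

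$$m_s(S)=P_s(E,\ S\subseteq D),\qquad\Theta_s=P_s(E,\ D=\emptyset).$$

Their averages over the dataset are $m(S)=\sum_sp_sm_s(S)$ and the score $\Theta=\sum_sp_s\Theta_s$.

**Property 3.** Put $\Gamma=2\beta/((1-\kappa)\eta)$.

(a) For every $s\in\mathcal S$, we have $\mathbb E_s[\mathbf 1_E\lambda^{2c}]\le\Gamma$.

(b) If $v$ is not a prefix of $s$, then $\Theta_s=0$. If it is, then $\Theta_s\ge1/(2\beta)$. If $v=s$, then $\Theta_s\ge1-\eta/2$.

(c) For each integer $r\ge0$ there is a family $\mathcal A_r$ of at most $4^r/\eta$ sets, each with $\|S\|\le r$, such that for all $s\in\mathcal S$ and $j\ge0$,

$$m_s(S)\le\Gamma\lambda^{-2r}\ \text{ for }S\notin\mathcal A_r,\qquad\sum_{S\notin\mathcal A_r,\ |S|=j}m_s(S)\le\Gamma(\lambda-1)^{-j}\lambda^{-r}.$$

*Proof.* (a) Let $y\in H$ with $y\sqsubseteq s$, and let $i=e_s(y)$. The prefix $s^i$ is not light. Property 2(a), applied to $s$ and to $\bar v$, gives

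$$P_s[y]\le\frac{\beta\alpha^{|y|}}{w(s^i)}\le\frac{\beta A\alpha^{|y|}}{w(v)}\le\beta A\,P_{\bar v}[y].$$

So $P_s[y]\le\sqrt{\beta A}\sqrt{P_s[y]P_{\bar v}[y]}$, and Theorem 1 applies.

(b) The blocks of $y\in T(v)$ concatenate to $v$. So $D=\emptyset$ if and only if $s$ starts with $v$. In that case, by (3), $\Theta_s$ is the probability of visiting $|v|$ times the fraction of $F(v)$ carried by $H$.

The light prefixes of one sequence are nested. Hence $T(v)\setminus H$ weighs at most $Nw(v)/A\le\eta F(v)/2$. The visit has probability at least $1/\beta$, and probability 1 if $v=s$.

(c) Let $\mathcal A_r$ consist of all subsets of the sets $D$ that can arise with $c\le r$, for any $s\in\mathcal S$. There are $2^r$ lists of positive integers with sum at most $r$. So each $s$ contributes at most $2^r$ sets $D$, and each has $|D|\le\|D\|\le r$. This bounds the size of the family.

If $S\notin\mathcal A_r$ and $S\subseteq D$, then $c>r$. The first inequality now follows from (a). For the second, use (a) together with $\binom{|D|}{j}(\lambda-1)^j\le\lambda^{|D|}\le\lambda^c$. □

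### 4.5. Step 2: Measuring hidden conflicts

The set $D$ depends on the unknown source $s$, so it cannot be read from a pattern. We show that $m_s(S)$ can still be estimated.

Let $\Omega$ be the set of complex numbers at distance less than $\min\{\lambda-1,(\sqrt\rho-1)/2\}$ from the segment $[0,1]$. For $t\in\Omega$,

$$|t|\le2,\qquad|1-t|\le\lambda,\qquad|t|+|1-t|\le\sqrt\rho.$$

**Property 4 (Extrapolation, after [15]).** Let $0<\xi\le1/2$. In time polynomial in $\log(1/\xi)$, one can compute $J=O(\log(1/\xi))$ and rationals $q_0,\dots,q_J$ with $\sum_j|q_j|\le\xi^{-O(1)}$, such that every polynomial $f=\sum_jf_jt^j$ satisfies

$$\Big|f(1)-\sum_{j\le J}q_jf_j\Big|\le\xi\sup_\Omega|f|.$$

*Proof.* Take a conformal map $\chi$ from the unit disc onto $\Omega$ with $\chi(0)=0$ and $\chi(b)=1$ for some $b\in(0,1)$. Fix $1<R<1/b$. Since $\Omega$ is convex and symmetric, the map $z\mapsto(\chi(bz)+\overline{\chi(b\bar z)})/2$ sends $|z|\le R$ into a compact subset of $\Omega$. Its Taylor coefficients are real.

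Truncate this series, round it, and adjust the linear term. We obtain a fixed rational polynomial $\psi$ with $\psi(0)=0$ and $\psi(1)=1$ that sends $|z|\le R$ into $\Omega$.

Let $q_j$ be the sum of the coefficients of $\psi^j$ of degree at most $J$. Then $\sum_{j\le J}q_jf_j$ is the same sum for $f\circ\psi$. Cauchy's estimate bounds the omitted coefficients in total by $R^{-J}\sup_\Omega|f|/(R-1)$. It also gives $|q_j|\le2^jR/(R-1)$. □

Fix $s\in\mathcal S$ of length $L$. Consider vectors $h=\sum_ih_i[i]$ indexed by the positions $0,\dots,L$, and put

$$\|h\|=\sum_i|h_i|Z_i,\qquad Z(h)=\sum_ih_iZ_i.$$

The operator $\partial_y$ sends $[i]$ to $[i+e_{s(i,L]}(y)]$ if $y\sqsubseteq s(i,L]$, and to 0 otherwise. Operators act on the right, so $\partial_{yz}=\partial_y\partial_z$. By (3), every word $y$ satisfies

$$P_s[y]=\alpha^{|y|}Z([0]\partial_y)/Z_0.\tag{4}$$

A prefix-free set $Y$ describes disjoint events from every starting position. Therefore

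$$\sum_{y\in Y}\alpha^{|y|}\|h\partial_y\|\le\|h\|.\tag{5}$$

A *Smirnov word* is a word with no two equal adjacent items. Define

$$Q_a(t)=\sum_{x:\ xa\text{ is Smirnov}}(-t)^{|x|}\partial_{xa}.$$

Only finitely many terms are non-zero. Whereas $\partial_a$ skips ahead to the next $a$, the operator $Q_a(1)$ tests whether the very next item is $a$.

**Property 5 (Exact reading).**

(a) $[i]Q_a(1)=[i+1]$ if $i<L$ and $s[i+1]=a$. Otherwise $[i]Q_a(1)=0$.

(b) There is a constant $C_0\ge1$ such that $\|hQ_a(t)\|\le C_0\|h\|$ for all $h$ and all $t\in\Omega$.

*Proof.* We have $[L]Q_a(t)=0$, so fix $i<L$. For $j\ge i$, let $G(j)$ be the sum of $(-t)^{|x|}$ over the Smirnov words $x\sqsubseteq s(i,j]$. Let $G_b(j)$ be the part of this sum that comes from words ending with $b$. Initially $G(i)=1$ and $G_b(i)=0$. If $s[j+1]=b$, then

$$G_b(j+1)=-t\,(G(j)-G_b(j)),\qquad G(j+1)=(1-t)(G(j)-G_b(j)),\tag{6}$$

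and the other $G_{b'}$ do not change.

Let $\Sigma_j$ be the sum of the coefficients of $[i+1],\dots,[j]$ in $[i]Q_a(t)$. It is 0 if $a$ does not occur in $s(i,j]$. Otherwise it equals $G(j'-1)-G_a(j'-1)$, where $j'\le j$ is the last position of $a$.

At $t=1$, the recurrence (6) shows for all $j>i$ that $G(j)=0$, that $G_{s[i+1]}(j)=-1$, and that the other $G_b(j)$ vanish. So for all $j>i$, the sum $\Sigma_j$ is 1 if $a=s[i+1]$ and 0 otherwise. This proves (a).

For $t\in\Omega$, each step of (6) multiplies $|G|+\sum_b|G_b|$ by at most $|t|+|1-t|\le\sqrt\rho$. Hence the coefficient $\Sigma_j-\Sigma_{j-1}$ has modulus at most $2\rho^{(j-i)/2}$. By (2) and $Z_{L-1}=\alpha Z_L$, we have $Z_j\le\max\{1,\rho/\alpha\}\rho^{-(j-i)}Z_i$. Summing over $j$ proves (b). □

**Theorem 2 (Estimator).** Let $S$ be a set of disjoint intervals of $v$, and let $0<\xi\le1/2$. There is a function $X_S$ of one pattern, depending only on $v,H,S,\xi$, such that

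$$|X_S|\le(2^{\|S\|}/\xi)^{O(1)}\qquad\text{and}\qquad|\mathbb E_sX_S-m_s(S)|\le\xi\quad\text{for all }s\in\mathcal S.$$

It is computed with $(2^{\|S\|}/\xi)^{O(1)}$ scans of the pattern and membership tests in $H$.

*Proof.* Let $H_S$ be the set of $y\in H$ for which every interval of $S$ is a block of $y$ in $v$. For $U\subseteq S$, let $b_U$ be the sum of $P_s[y]$ over those $y\in H_S\cap\phi(s)$ that have no conflict at any interval of $U$. Inclusion–exclusion gives

$$m_s(S)=\sum_{U\subseteq S}(-1)^{|U|}b_U.$$

Fix $U$, and put $u=|U|$ and $k=\|U\|$. Write $v=v_0I_1v_1\cdots I_uv_u$, where the $I_j$ are the factors at the intervals of $U$. Each $y\in H_S$ decomposes as $y_0a_1y_1\cdots a_uy_u$, where $y_j\in T(v_j)$ and $a_j$ is the last item of $I_j$.

Let $Q_I(t)$ be the ordered product of the $Q_a(t)$ over the items of $I$. Define the polynomial

$$g_U(t)=\frac1{Z_0}\sum_{y\in H_S}\alpha^{|y|}\,Z\big([0]\,\partial_{y_0}Q_{I_1}(t)\,\partial_{y_1}\cdots Q_{I_u}(t)\,\partial_{y_u}\big).$$

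*Its value at 1.* By Property 5(a), $Q_{I_j}(1)$ advances over $I_j$ if $s$ continues with exactly $I_j$, and gives 0 otherwise. Since $I_j$ is a block, $a_j$ occurs in it only at the end. So $s$ continues with $I_j$ if and only if the block of $a_j$ in $s$ is $I_j$. Thus $g_U(1)=b_U$.

*Its size on $\Omega$.* Take norms and extend the sum to all tuples in $\prod_jT(v_j)$. Then (5) and Property 5(b) give $|g_U(t)|\le\alpha^uC_0^k$.

*Its coefficients.* Expanding the operators produces words $\hat y$. Such a word is obtained from $y$ by replacing each $a_j$ with $I_j$, and then inserting words $x_1,\dots,x_k$ before the $k$ items of these factors, subject to the Smirnov conditions. If the inserted words have total length $l$, then $|\hat y|=|y|-u+k+l$. By (4), the coefficient of $t^l$ is

$$(-1)^l\alpha^{u-k-l}\sum_{y,x_1,\dots,x_k}P_s[\hat y].$$

There are at most $2^{k+l}$ choices for the lengths $|x_1|,\dots,|x_k|$. Fix these lengths. Because every $T(v_j)$ is prefix-free, a given pattern starts with $\hat y$ for at most one tuple $(y,x_1,\dots,x_k)$. One left-to-right scan finds that tuple, and one then checks the Smirnov conditions and membership in $H_S$. So the coefficient is the expectation of a function of the pattern that does not depend on $s$ and is bounded by $2^{O(k+l)}$.

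Finally, apply Property 4 to each $g_U$ with accuracy $\xi/(2C_0\max\{1,\alpha\})^{\|S\|}$. Substitute these functions for the coefficients, and take the signed sum over $U$. Only degrees $l=O(\|S\|+\log(1/\xi))$ are used, which gives the stated bounds. □

### 4.6. Step 3: Mining the frequent sets of conflicts

Let $M_j=\sum_{|S|=j}m(S)$, and consider the polynomial

$$f(t)=\sum_sp_s\,\mathbb E_s\big[\mathbf 1_E(1-t)^{|D|}\big]=\sum_j(-1)^jM_jt^j.$$

We have $f(1)=\Theta$, and $|f|\le\Gamma$ on $\Omega$ by Property 3(a). So it suffices to know the first few $M_j$. Enumerating all their terms would take too long, but only polynomially many terms matter.

Put $\varepsilon=\eta/(5\beta)$. Take $J$ and the $q_j$ from Property 4 for accuracy $\varepsilon/(2\Gamma)$. Then set the following parameters in order:

- $\xi=\varepsilon/(6+6\sum_j|q_j|)$;
- $r$ is the least positive integer with $\Gamma(\lambda-1)^{-J}\lambda^{-r}\le\xi$;
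- $\tau=\xi\eta4^{-r}/3$;
- $r'$ is the least positive integer with $\Gamma\lambda^{-2r'}<\tau$;
- $\zeta=\min\{\tau,\ \xi\eta4^{-r'}\}$.

The integers $J,r,r'$ are $O(\log(2/\eta))$, and $1/\zeta=(2/\eta)^{O(1)}$.

For $\|S\|\le r$, let $\hat m(S)$ be the sample mean of the estimator $X_S$ with bias at most $\zeta/2$. Start by examining $S=\emptyset$. An examined set is *retained* if $\hat m(S)\ge2\tau$. In that case we also examine its extensions by one disjoint interval, up to total length $r$. Return

$$\hat\Theta=\sum_{j\le J}(-1)^jq_j\sum_{S\text{ retained},\ |S|=j}\hat m(S).$$

**Property 6.** Suppose $|\hat m(S)-m(S)|\le\zeta$ for all $S$ with $\|S\|\le r$. Then at most $4^{r'}/\eta$ sets are retained, and $|\hat\Theta-\Theta|\le\varepsilon$.

*Proof.* A retained set has $m(S)\ge\tau$, so it belongs to $\mathcal A_{r'}$ by Property 3(c). This bounds their number. Conversely, $m$ is anti-monotone, so every $S$ with $\|S\|\le r$ and $m(S)\ge3\tau$ is retained.

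For $j\le J$, the error on $M_j$ has three parts:

- The retained sets contribute an error of at most $\zeta4^{r'}/\eta\le\xi$.
- The omitted sets in $\mathcal A_r$ contribute at most $3\tau4^r/\eta=\xi$.
- The omitted sets outside $\mathcal A_r$ contribute at most $\xi$, by Property 3(c).

The total error is at most $\varepsilon/2+3\xi\sum_j|q_j|\le\varepsilon$. □

### 4.7. Theoretical analysis of the method

**Theorem 3 (Reconstruction).** Fix rationals $\alpha>0$ and $1<\rho\le1+\alpha$. There is a constant $C$ with the following property. Let $\mathcal S$ consist of $\rho$-expanding sequences of length at most $n$ over $\sigma$ items, with all shares at least $\eta$. From

$$K=\big\lceil(2/\eta)^C\log(2n\sigma/\delta)\big\rceil$$

sampled patterns, NUSInversion returns $\mathcal S$ exactly and every share within $\eta$, with probability at least $1-\delta$. It runs in time polynomial in $n$, $\sigma$, $1/\eta$ and $\log(1/\delta)$.

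*Proof.* Consider the expanding words obtained by adding one item to an unterminated prefix of a data sequence. There are at most $N(n+1)(\sigma+1)$ of them. For each, the set $H$ is determined by the dataset and not by the sample. Each has at most $(n+2)^{2r}$ sets $S$ with $\|S\|\le r$.

The corresponding estimators are bounded by $(2/\eta)^{O(1)}$. By Hoeffding's inequality and a union bound, the hypothesis of Property 6 holds for all these words with probability at least $1-\delta$. Assume this event.

*Soundness.* We show by induction that every decision is correct. If the earlier decisions are correct, the word $v$ leaving the queue is either non-expanding, and rightly discarded, or one of the words above.

Moreover, every data prefix $x$ with $w(x)<w(v)$ has already been accepted. Otherwise the shortest unaccepted prefix of $x$ would still be in the queue, with smaller weight than $v$. Since $A>1$, the algorithm knows all light prefixes and uses the correct set $H$.

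By Properties 3(b) and 6, a false candidate has $\hat\Theta\le\eta/(5\beta)$ and a true one has $\hat\Theta\ge3\eta/(10\beta)$. The decision is therefore correct. If $v\in\mathcal S$, then $\Theta=p_v\Theta_v$, so $|\hat\Theta-p_v|\le\eta/2+\varepsilon\le\eta$.

*Complexity.* Weights and expansion are computed from (1). Membership in $H$ takes at most $N(n+2)$ subsequence tests besides the scan of $v$. By Property 6, each candidate requires examining $(2/\eta)^{O(1)}n^2$ sets. By Theorem 2, each is evaluated in polynomial time, on rationals of polynomial size. Outside the good event, we stop the algorithm when it exceeds this time bound. □

For NUSSampling, multiplicities are proportional to $p_s/w(s)$. If the number $N'$ of records is known, running the algorithm with $\eta/(10N')$ and rounding therefore recovers them exactly as well.

The same construction gives a statement that involves neither shares, lengths nor the alphabet.

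**Theorem 4 (Stability).** There is a constant $C=C(\alpha,\rho)$ such that, for any $N$ distinct $\rho$-expanding sequences and any real numbers $\nu_s$,

$$\Big\|\sum_s\nu_sP_s\Big\|_1\ge(2N)^{-C}\sum_s|\nu_s|.$$

*Proof.* Normalize so that $\sum_s|\nu_s|=1$. Let $v$ be one of the sequences, with $|\nu_v|\ge1/N$. Use the construction above with $\eta=1/N$, and put

$$X=\sum_{j\le J}(-1)^jq_j\sum_{S\in\mathcal A_r,\ |S|=j}X_S,$$

where each $X_S$ has bias at most $\tau$. Then $|X|\le(2N)^{O(1)}$.

Property 3 holds for each $s$ separately. With Property 4, it gives $|\mathbb E_sX-\Theta_s|\le\varepsilon/2+2\xi\sum_j|q_j|\le\varepsilon$. Since $v$ is terminated, $\Theta_v\ge1/2$ and $\Theta_s=0$ for $s\ne v$. Hence

$$\Big|\sum_s\nu_s\mathbb E_sX\Big|\ge\frac1{2N}-\frac1{5N}\ge\frac1{4N}.$$

The left side is at most $\max|X|\cdot\|\sum_s\nu_sP_s\|_1$. □

**Corollary 1 (Arbitrary shares).** Consider a dataset of at most $N$ sequences, all $\rho$-expanding and of length at most $n$. With probability at least $1-\delta$, its share distribution can be estimated within $\epsilon$ in $\ell_1$ from $(2N)^{O(1)}\epsilon^{-2}(n\log(2\sigma)+\log(1/\delta))$ patterns. No polynomial running time is claimed here.

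*Proof.* Consider any set of at most $2N$ such sequences, and a member $s$ of it. By Theorem 4 and $\ell_1$–$\ell_\infty$ duality, some function bounded by $(4N)^C$ has expectation 1 under $P_s$ and 0 under the other members. This gives at most $2N(\sigma+1)^{2Nn}$ functions in all.

By Hoeffding's inequality, all their sample means are within $\epsilon/(4N)$ of their expectations. Return any admissible dataset whose expectations match the sample means within this accuracy. Apply the functions attached to the union of the true and returned supports. They show that each share has error at most $\epsilon/(2N)$. □

## 5. Limits of Reconstruction

### 5.1. The threshold is sharp

**Theorem 5 (Threshold).** Fix a rational $\alpha>0$ and an integer $d\ge1$, and consider datasets of $d$-spaced sequences.

(a) If $\alpha d>1$, the conclusion of Theorem 3 holds for all of them.

(b) If $\alpha d=1$, no number of patterns polynomial in $n$, $\sigma$ and $1/\eta$ suffices for success probability $2/3$ in the worst case.

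(c) If $\alpha d<1$, then $2^{\Omega(n)}$ patterns are needed in the worst case, even for one sequence over $2d$ items.

Parts (b) and (c) hold for NUSSampling on sequences of a known common length.

*Proof.* Part (a) follows from Property 1 and Theorem 3. Assume now that $\alpha d\le1$.

Let $x=(a_1\cdots a_d)^\ell$ and $x^+=xa_1$. Every word of length at most $\ell$ over these $d$ items is a subsequence of $x$. So the prefix-free set $T(x^+)=\phi(x^+)\setminus\phi(x)$ contains only longer words. Kraft's inequality gives $F(x^+)\le(\alpha d)^{\ell+1}$. Also $w(x^+)\ge\sum_{j=0}^{\ell}(\alpha d)^j$. The total variation distance between $P_x$ and $P_{x^+}$ is therefore

$$\theta=\frac{F(x^+)}{w(x^+)}\le\min\Big\{(\alpha d)^{\ell+1},\ \frac1{\ell+1}\Big\}.$$

Take copies $x_1,\dots,x_{2k}$ of $x$ over disjoint alphabets. Form sequences with $k$ consecutive parts, where part $j$ is either $x_{2j-1}^+x_{2j}$ (type 0) or $x_{2j-1}x_{2j}^+$ (type 1). These $2^k$ sequences are $d$-spaced, and they have the same weight and the same length $n=k(2d\ell+1)$.

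Split them into two datasets according to the parity of the sum of the types. The datasets are disjoint, and NUSSampling gives every sequence the share $\eta=2^{1-k}$.

Because the alphabets are disjoint, a pattern is drawn independently in each part. Let $P_{j,0}$ and $P_{j,1}$ be the two distributions for part $j$. Then $\|P_{j,0}-P_{j,1}\|_1\le4\theta$, and

$$\pi_{\rm even}-\pi_{\rm odd}=2^{1-k}\bigotimes_{j=1}^k(P_{j,0}-P_{j,1}).$$

The total variation distance of the two pattern distributions is at most $(2\theta)^k$. Telling them apart with probability $2/3$ thus requires at least $(2\theta)^{-k}/3$ patterns.

For (c), take $k=1$. For (b), take $k=\lceil\log_2\ell\rceil$. Then $n$, $\sigma$ and $1/\eta$ are polynomial in $\ell$, while the lower bound is $\ell^{\Omega(\log\ell)}$. □

With $d=1$, plain frequency sampling ($\alpha=1$) lies exactly at the critical point for unrestricted sequences.

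### 5.2. Expansion governs each individual sequence

Expansion is also necessary sequence by sequence. For a non-empty sequence $s$, let $\beta(s)$ be the maximum of $w(x)/(w(x)-w(x'))$ over the pairs $(x,x')$ of Definition 2. This is the value of $\beta$ for the best expansion rate of $s$.

**Theorem 6 (One sequence).** Fix $\alpha>0$. Any sequence $s$ of length $n\ge1$ can be recovered with probability at least $1-\delta$ from $O(\beta(s)^4\log(2n\sigma/\delta))$ draws from $P_s$. Conversely, distinguishing $s$ from a suitable sequence obtained by deleting one item requires $\Omega(\beta(s)/n^2)$ draws. The constants depend only on $\alpha$.

*Proof.* Suppose $s^i$ is known. Among the patterns that visit $i$, select the most frequent next item other than $\#$, and stop if there is none. By Property 2(c), all these choices are correct once every $V(i,a)$ is estimated within $\gamma/3$. Hoeffding's inequality gives the upper bound.

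For the converse, let $(x,x')$ attain $\beta(s)$. Write $s=s_1xs_2$ and $s'=s_1x's_2$. Splitting an occurrence into three parts shows that

$$w(s)-w(s')\le w(s_1)\big(w(x)-w(x')\big)w(s_2).$$

Each subsequence of $s$ has at most $(n+1)^2$ splittings into three words, so $w(s_1)w(x)w(s_2)\le(n+1)^2w(s)$. Since $\phi(s')\subseteq\phi(s)$, the total variation distance between $P_s$ and $P_{s'}$ is $1-w(s')/w(s)\le(n+1)^2/\beta(s)$. □

For $\alpha=1$, appending the next item injects $T(x^j)$ into $T(x^{j+1})$. Hence $w(x)\le(|x|+1)F(x)$, and with reversal we get $\beta(s)\le n+1$. So plain frequency sampling determines any one sequence from $O(n^4\log(2n\sigma))$ patterns, although whole datasets need superpolynomially many.

## 6. Discussions and Possible Extensions

### 6.1. Sampled patterns as features

The classifiers of [3] describe a sequence by the sampled patterns it contains. Theorem 4 shows that polynomially many such features can fit any labelling of the training sequences.

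**Corollary 2.** Let a dataset of $N$ sequences be $\rho$-expanding, with all shares at least $\eta$. Draw $(2/\eta)^{O(1)}\log(2/\delta)$ patterns $y_j$. With probability at least $1-\delta$, the matrix $(\mathbf 1[y_j\sqsubseteq s])_{s,j}$ has rank $N$. In particular, every binary labelling of $\mathcal S$ is then linearly separable.

*Proof.* While the rank is below $N$, choose a vector $b\ne0$ orthogonal to all current columns. Put $\nu_s=b_sw(s)$, scaled so that $\sum_s|\nu_s|=1$. Then

$$\sum_s\nu_sP_s(y)=\alpha^{|y|}\sum_sb_s\mathbf 1[y\sqsubseteq s],$$

and this quantity has absolute value at most $\pi(y)/\eta$. By Theorem 4, it is non-zero with $\pi$-probability at least $\eta(2N)^{-C}$. Each new pattern raises the rank with at least this probability, and a Chernoff bound concludes. □

This corollary concerns expressiveness on the training set. It gives no bound on test accuracy.

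### 6.2. Scope of the results

The exponents that we obtain are large, and we make no claim of practical efficiency. Three questions remain open.

- **Uneven shares.** Under NUSSampling, sequences of very different weights have very different shares, so $1/\eta$ may be exponential. Corollary 1 still identifies the sequences of large share from polynomially many patterns. We do not know how to do this in polynomial time.
- **Itemsets and other utilities.** We treat sequences of items, which is the form of all eleven real-life datasets in [3]. Sequences of itemsets and maximum norm constraints are not covered.
- **The critical case.** For $\alpha d=1$, we do not know whether quasipolynomially many patterns suffice.

## 7. Conclusion

For sequences of items and the utility $\alpha^{|y|}$, a sample of patterns determines any expanding dataset. The required sample size is polynomial in the inverse of the smallest share and logarithmic in the length and alphabet size, and the dataset can be computed from the sample in polynomial time. On $d$-spaced sequences, this is possible in the worst case exactly when $\alpha d>1$. Above this threshold, sampled patterns are a lossless description of the sequences, even though each pattern may be rare. For the same reason, publishing enough of them discloses the data.
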